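\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Fact}[Thm]{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{ThmMain}{Theorem~\ref{thm:main}}
\newtheorem*{ThmPure}{Theorem~\ref{thm:pure}}

\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle #1|}
\newcommand\qip[2]{\langle #1|#2\rangle}
\newcommand\mcX{\mathcal{X}}
\newcommand\rank{\mathtt{rank}}
\newcommand\prank{\mathtt{rank}^{(k)}_{\mathtt{psd}}}
\newcommand\tr{\mathtt{tr}}
\newcommand\qcorr{\mathsf{QCorr}}
\newcommand\m{\mathsf{M}}
\newcommand\F{\mathsf{F}}

\begin{document}

\title{Multipartite Quantum Correlation Complexity\\ without Purifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum correlation complexity $\qcorr$ of a state counts the qubits that
$k\ge2$ parties must share in order to produce it by local operations alone.
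Jain, Wei, Yao and Zhang bounded this quantity, for a distribution $P$ on a
finite product set, in terms of the PSD-rank of the tensor $P$. Their proof
passes through the complexity of pure states and of purifications. We give a
direct proof, and obtain the following.
\begin{enumerate}
\item If $\ell=\lceil\log_2\prank(P)\rceil$, then
$\frac{k}{k-1}\ell\le\qcorr(P)\le k\ell$. Each inequality comes from one
identity, and the lower bound is twice the original one.
\item For every fixed $k$, both constants are optimal over distributions on
arbitrary finite alphabets.
\item For finite-dimensional pure targets, one short argument recovers the
formula of the same authors in terms of local ranks, and shows that mixed
approximations in fidelity are never cheaper than pure ones.
\end{enumerate}
\end{abstract}

\section{Introduction}

Distant parties who cannot communicate can produce correlated outputs only if
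they hold a correlated resource beforehand. Zhang \cite{Zha12} asked how small
this resource can be when a single sample from a given distribution $P$ is
required. For two parties with a classical resource, he showed that the answer
is determined by the nonnegative rank of the matrix $P$. For two parties with a
quantum resource, Jain, Shi, Wei and Zhang \cite{JSWZ13} showed that it is
determined by the PSD-rank, a parameter that arose in the study of semidefinite
extended formulations \cite{FMP+12}.

Jain, Wei, Yao and Zhang \cite{JWYZ17} took the problem to $k$ parties. Their
paper has several theorems. We regard as the main one their Theorem~3, which
relates the cost of a distribution to a PSD-rank for tensors, and whose proof
uses both of the theorems before it. We give a simpler proof of a stronger form
of this theorem. We also give a joint proof of their Theorems~1 and~10 on pure
states. Their other results, including those on communication, are not
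revisited. Theorem numbers in citations refer to the arXiv versions.

\subsection{Multipartite classical distributions}\label{intro:classical}

Throughout, $k\ge2$, alphabets are finite, and Hilbert spaces are complex and
finite-dimensional. The next two definitions are those of \cite{JWYZ17}.

\begin{Def}
A \emph{seed} is a possibly mixed state $\sigma$ of which party $A_t$ holds
$n_t$ qubits, for $t=1,\dots,k$. Its \emph{size} is $n_1+\dots+n_k$. It
\emph{generates} $\rho$ if $\rho=(\Phi_1\otimes\dots\otimes\Phi_k)(\sigma)$ for
some quantum channels $\Phi_t$. The least size of a seed that generates $\rho$
is denoted $\qcorr(\rho)$.
\end{Def}

A distribution $P$ is treated both as the state $\sum_xP(x)\ket x\bra x$ and as
a nonnegative tensor.

\begin{Def}
A \emph{PSD factorization of size $r$} of a nonnegative tensor $P$ on
$\mcX_1\times\dots\times\mcX_k$ consists of positive semidefinite (PSD) matrices
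$C^{(t)}_a\in\mathbb C^{r\times r}$, for $1\le t\le k$ and $a\in\mcX_t$, with
\begin{equation}\label{eq:psd}
P(x_1,\dots,x_k)=\sum_{i,j=1}^r\ \prod_{t=1}^kC^{(t)}_{x_t}(i,j).
\end{equation}
The least such $r$ is the \emph{PSD-rank} $\prank(P)$.
\end{Def}

\begin{Thm}\label{thm:main}
For $k\ge2$, every distribution $P$ on a finite set
$\mcX_1\times\dots\times\mcX_k$ satisfies
\[
\frac{k}{k-1}\big\lceil\log_2\prank(P)\big\rceil\ \le\ \qcorr(P)\ \le\
k\big\lceil\log_2\prank(P)\big\rceil .
\]
\end{Thm}

Theorem~3 of \cite{JWYZ17} is the same statement with $\frac{k}{2k-2}$ in place
of $\frac{k}{k-1}$. With the new constant the two sides meet at $k=2$, so the
exact bipartite formula of \cite{JSWZ13} becomes a special case. (Size is
defined there as half the number of qubits.) Proposition~\ref{prop:tight} will
show that neither constant can be improved for any $k$.

The lower bound in \cite{JWYZ17} takes four steps. A pure state is expanded in
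the eigenbases of its marginals (Lemma~13). The complexity of pure states is
determined (Theorem~1). The seed is purified and the channels are dilated, in
order to compare $P$ with its cheapest purification (Theorem~2). Finally, that
purification is split into product vectors, whose Gram matrices give a
factorization. We need none of these steps. Once the party with the most qubits
has measured, \emph{the formula for the outcome probabilities, written entry by
entry, is already a PSD factorization}. This also explains the factor of two: a
purification can give that party as many qubits as all the others together, and
the earlier proof counts both halves.

The ingredients have precedents. For matrices, the reading of PSD factors as
states and measurements appears in \cite{FMP+12}, \cite[Section~3.2]{FGP+15} and
\cite[Section~4.1]{LWW17}. The largest party is already singled out in
\cite{JWYZ17}, and indexing a decomposition by all coordinates but one is the
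usual way to bound the rank of a tensor; see \cite{KSF17} for nonnegative rank.
Later work on tensors identifies PSD-rank with purification rank
\cite[Theorem~43]{DHN19}, and characterizes it by local measurements on states
of bounded tensor rank \cite[Theorem~6]{KND23}. The constant $\frac k{k-1}$ could
also be extracted from the latter result, by purifying the seed and bounding the
tensor rank of the purification, though we have not seen it stated. Our
argument bypasses that correspondence too. We claim no new idea for the upper
bound. It applies the normalization of \cite[Lemma~17]{LWW17} at every party,
and it amounts to one direction of the correspondence in \cite{KND23}.

\subsection{Multipartite pure states}\label{intro:pure}

Pure targets can also be handled without purifications. We again use the
notation of \cite{JWYZ17}.

\begin{Def}
For a $k$-partite pure state $\ket\psi$ with marginals $\psi_1,\dots,\psi_k$, let
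$\m(\ket\psi)=\sum_t\lceil\log_2\rank(\psi_t)\rceil$. For $\epsilon\ge0$, let
$\qcorr_\epsilon(\ket\psi)$ be the least $\qcorr(\rho)$ over states $\rho$ on the
same space whose fidelity $\F(\ket\psi,\rho)=\sqrt{\bra\psi\rho\ket\psi}$ is at
least $1-\epsilon$. Let $\qcorr^{pure}_\epsilon(\ket\psi)$ be the same minimum
over pure $\rho$.
\end{Def}

\begin{Thm}\label{thm:pure}
For every finite-dimensional $k$-partite pure state $\ket\psi$ and every
$\epsilon\ge0$,
\[
\qcorr_\epsilon(\ket\psi)=\qcorr^{pure}_\epsilon(\ket\psi)
=\min\big\{\m(\ket\phi):\ \qip\phi\phi=1,\ |\qip\phi\psi|\ge1-\epsilon\big\}.
\]
\end{Thm}

At $\epsilon=0$ this is $\qcorr(\ket\psi)=\m(\ket\psi)$, which is Theorem~1 of
\cite{JWYZ17}. For $\epsilon>0$ it strengthens their Theorem~10, which places
$\qcorr_\epsilon$ between $\frac{k}{2k-2}\qcorr^{pure}_{k\epsilon}$ and
$\qcorr^{pure}_\epsilon$. The case $k=2$ was proved in \cite{JSWZ13} by means of
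Uhlmann's theorem. We use instead the standard Kraus operator argument for the
monotonicity of the Schmidt number \cite{TH00}.

\section{Preliminaries}

\begin{trivlist}
\item\textbf{Matrix theory.}
We write $[n]=\{1,\dots,n\}$. A matrix is PSD exactly when it is the Gram matrix
of a list of vectors. Conjugating the vectors, or listing them with repetitions,
gives the following.

\begin{Fact}\label{fact:gram}
If $E$ is PSD, then so are $[E(j,i)]_{i,j}$ and $[E(f(i),f(j))]_{i,j}$, for any
map $f$ from a finite set to the index set of $E$.
\end{Fact}

\item\textbf{Quantum information.}
See \cite{NC00} for background. A \emph{POVM} is a finite family of PSD matrices
whose sum is the identity. A channel followed by a measurement in the
computational basis is described by a POVM. Conversely, measuring a POVM and
recording the outcome is a channel. Hence a seed $\sigma$ generates a
distribution $P$ if and only if the parties have POVMs
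$\{E^{(t)}_a\}_{a\in\mcX_t}$ with
\begin{equation}\label{eq:born}
P(x)=\tr\big[\big(E^{(1)}_{x_1}\otimes\dots\otimes E^{(k)}_{x_k}\big)\sigma\big]
\qquad\text{for all }x=(x_1,\dots,x_k).
\end{equation}

\begin{Fact}\label{fact:povm}
Let $\{C_a\}$ be a finite nonempty family of $r\times r$ PSD matrices, and let
$S=(\sum_aC_a)^{1/2}$. Then $C_a=SE_aS$ for some POVM $\{E_a\}$ on $\mathbb C^r$.
\end{Fact}
\begin{proof}
Each $C_a$ vanishes on $\ker S$, since $0\preceq C_a\preceq S^2$. Set
$E_a=S^{-1}C_aS^{-1}$ on the range of $S$, extend by zero, and add the projector
onto $\ker S$ to one of the $E_a$.
\end{proof}
\end{trivlist}

\section{Quantum Correlation Complexity of Multipartite Distributions}

We now prove the theorem of Subsection~\ref{intro:classical}, and then examine
its constants.

\begin{ThmMain}[Restated]
For $k\ge2$, every distribution $P$ on a finite set
$\mcX_1\times\dots\times\mcX_k$ satisfies
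\[
\frac{k}{k-1}\big\lceil\log_2\prank(P)\big\rceil\ \le\ \qcorr(P)\ \le\
k\big\lceil\log_2\prank(P)\big\rceil .
\]
\end{ThmMain}

\begin{proof}
Upper bound: Take a factorization \eqref{eq:psd} of size $r=\prank(P)$. Write
$C^{(t)}_a=S_tE^{(t)}_aS_t$ as in Fact~\ref{fact:povm}, and put
$\ket\psi=\sum_{i=1}^rS_1\ket i\otimes\dots\otimes S_k\ket i$. Then
\[
\bra\psi E^{(1)}_{x_1}\otimes\dots\otimes E^{(k)}_{x_k}\ket\psi
=\sum_{i,j=1}^r\prod_{t=1}^k\bra iS_tE^{(t)}_{x_t}S_t\ket j=P(x).
\]
Summing over $x$ gives $\qip\psi\psi=1$. So $\ket\psi$ is a seed for $P$, and it
fits in $\lceil\log_2r\rceil$ qubits per party.

Lower bound: Take a smallest seed $\sigma$ and POVMs satisfying \eqref{eq:born}.
Number the parties so that $n_k$ is the largest of the $n_t$. For $a\in\mcX_k$,
let $\sigma_a=\tr_{A_k}[(I\otimes E^{(k)}_a)\sigma]$. This is the unnormalized
state of the other parties when $A_k$ obtains outcome $a$, so it is PSD. Now
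\begin{align*}
P(x)&=\tr\big[\big(E^{(1)}_{x_1}\otimes\dots\otimes E^{(k-1)}_{x_{k-1}}\big)
\sigma_{x_k}\big]\\
&=\sum_{i,j}E^{(1)}_{x_1}(i_1,j_1)\cdots E^{(k-1)}_{x_{k-1}}(i_{k-1},j_{k-1})\,
\sigma_{x_k}(j,i),
\end{align*}
where $i=(i_1,\dots,i_{k-1})$ and $j=(j_1,\dots,j_{k-1})$ range over
$[2^{n_1}]\times\dots\times[2^{n_{k-1}}]$. The $t$-th factor depends on $x$ only
through $x_t$. As a matrix in $(i,j)$, it is PSD by Fact~\ref{fact:gram}. We have
thus written down a PSD factorization of size $2^{n_1+\dots+n_{k-1}}$, and so
\[
\big\lceil\log_2\prank(P)\big\rceil\le n_1+\dots+n_{k-1}
\le\frac{k-1}{k}\,\qcorr(P).\qedhere
\]
\end{proof}

The following examples show that both constants are the right ones. The first
uses the trace argument of \cite[Theorem~24]{LWW17}. The second adapts the usual
parameter count for the rank of a generic tensor.

\begin{Prop}\label{prop:tight}
Let $k\ge2$, $n\ge1$ and $d=2^n$.
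\begin{enumerate}
\item Some distribution $P$ on $[d]^k$ has $\lceil\log_2\prank(P)\rceil=n$ and
$\qcorr(P)=kn$.
\item Some distribution $P$ on $[d^2]^k$ has $\qcorr(P)\le kn$ and
$\log_2\prank(P)\ge(k-1)n-\frac12\log_2k$.
\end{enumerate}
Consequently, for each $k$, neither constant in Theorem~\ref{thm:main} can be
improved.
\end{Prop}

\begin{proof}
For the first item, let $P$ be uniform on $\{(a,\dots,a):a\in[d]\}$. The matrices
$C^{(t)}_a=d^{-1/k}\ket a\bra a$ show that $\prank(P)\le d$. Consider any seed and
POVMs generating $P$, and fix $t$. Let $\tau_a$ be the state of $A_t$ conditioned
on some fixed other party obtaining $a$. Then
$1=\tr(E^{(t)}_a\tau_a)\le\tr(E^{(t)}_a)$. Summing over $a$ gives $d\le2^{n_t}$.
Hence $kn\le\qcorr(P)\le k\lceil\log_2\prank(P)\rceil\le kn$.

For the second item, choose $d^2$ PSD matrices that form a basis of the real
space of Hermitian $d\times d$ matrices. The POVM $\{E_a\}$ obtained from them by
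Fact~\ref{fact:povm} is linearly independent, so it is also a basis. The
products $E_{x_1}\otimes\dots\otimes E_{x_k}$ therefore form a basis of the
Hermitian operators on $(\mathbb C^d)^{\otimes k}$, and
\[
L(H)=\big[\tr\big((E_{x_1}\otimes\dots\otimes E_{x_k})H\big)\big]_{x\in[d^2]^k}
\]
is a linear bijection from these operators onto $\mathbb R^{d^{2k}}$. It sends the
positive definite operators to a nonempty open set.

On the other hand, the right side of \eqref{eq:psd} is a polynomial map in the
$kd^2r^2$ real parameters of the Hermitian matrices $C^{(t)}_a$. Its image has
measure zero for each of the finitely many $r$ with $kd^2r^2<d^{2k}$. So some
positive definite $H$ has $\prank(L(H))\ge d^{k-1}/\sqrt k$. Positive scaling
preserves PSD-rank, so we may assume $\tr(H)=1$. Then $P=L(H)$ is a distribution,
generated by the seed $H$ of size $kn$.

The first item attains the upper bound of Theorem~\ref{thm:main}. In the second,
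the ratio of $\qcorr(P)$ to $\lceil\log_2\prank(P)\rceil$ tends to $\frac k{k-1}$
as $n\to\infty$.
\end{proof}

\section{Exact and Approximate Quantum Correlation Complexity of Multipartite
Pure States}

It remains to prove the theorem of Subsection~\ref{intro:pure}. The argument is
independent of the previous section.

\begin{ThmPure}[Restated]
For every finite-dimensional $k$-partite pure state $\ket\psi$ and every
$\epsilon\ge0$,
\[
\qcorr_\epsilon(\ket\psi)=\qcorr^{pure}_\epsilon(\ket\psi)
=\min\big\{\m(\ket\phi):\ \qip\phi\phi=1,\ |\qip\phi\psi|\ge1-\epsilon\big\}.
\]
\end{ThmPure}

\begin{proof}
Call the minimum $\mu$. A pure state $\ket\phi$ is fixed by the projector onto
the support of each marginal $\phi_t$, so it lies in the tensor product of these
supports. Party $A_t$ can therefore store its share in
$\lceil\log_2\rank(\phi_t)\rceil$ qubits. This gives
$\qcorr(\ket\phi)\le\m(\ket\phi)$, and hence
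$\qcorr_\epsilon(\ket\psi)\le\qcorr^{pure}_\epsilon(\ket\psi)\le\mu$.

Conversely, suppose a seed $\sigma$ with $n_t$ qubits at $A_t$ generates a state
$\rho$ with $\F(\ket\psi,\rho)\ge1-\epsilon$. Expand $\sigma$ into rank-one terms
$\ket v\bra v$, and each channel into Kraus operators. Then $\rho$ is a sum of
terms $\ket w\bra w$ with $\ket w=(K_1\otimes\dots\otimes K_k)\ket v$. The $t$-th
marginal of $\ket w$ is supported on the range of $K_t$, whose dimension is at
most $2^{n_t}$. Normalizing the nonzero terms expresses $\rho$ as a mixture of
pure states $\ket\phi$ with $\m(\ket\phi)\le\sum_tn_t$. The average of
$|\qip\phi\psi|^2$ over this mixture is $\bra\psi\rho\ket\psi$, so one of these
states has $|\qip\phi\psi|\ge1-\epsilon$. Thus $\mu\le\sum_tn_t$, and
$\mu\le\qcorr_\epsilon(\ket\psi)$ follows.
\end{proof}

\end{document}
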